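# OPTIMAL ARCHIVE SIZES FOR APPROXIMATE PROPER SOLUTIONS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, Huerga, Novo and Sama found approximation sets for which approximate proper solutions approach efficient or proper efficient solutions, and not merely weak efficient ones. Their nondomination test involves the whole feasible set. We determine how many feasible points it must involve, for problems with compact image in $\mathbb R^r$, $r\ge3$, and a solid, closed, pointed convex ordering cone $D$. For dilating cones of aperture $1/n$, precision $\delta$ and images in the unit ball, the optimal worst-case number has order $\delta^{1-r}\kappa(1/n)$, where $\kappa$ is given by the volume of the thinnest order intervals of $D$. The factor $\kappa(1/n)$ has order $n^{r-2}$ for polyhedral cones, the largest possible, and $n^{(r-2)/2}$ for the Lorentz cone, the smallest possible. For convex problems, with convex combinations of the selected points allowed, the order is $\delta^{-(r-1)/2}n^{(r-2)/2}$ for every such cone. The lower bounds hold for all approximation sets contained in the dilating cone, and also for the number of bits of an arbitrary test with the same guarantees. We deduce exact growth thresholds for convergence to the closure of the efficient set, for polyhedral, $\ell_p$ and semidefinite cones in general and for every such cone in the convex case.

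**Key words.** Vector optimization, approximate proper efficiency, dilating cone, finite archive, order interval, lower bound

**AMS subject classifications.** 90C29, 90C60, 52A27

## 1. Introduction.

A numerical method for vector optimization cannot compare a candidate with all feasible points one by one. Many methods keep a finite set of feasible points, called an archive, and discard the candidates that it dominates. Candidates that are nearly weak efficient are hard to discard in this way, even when they are far from the efficient set. A usual remedy is to enlarge the ordering cone (see Ikeda, Kita and Kobayashi [12]).

Gutiérrez, Huerga, Novo and Sama [11] studied such enlargements for the approximate proper solutions of [10], which depend on an approximation set $C$ and an error. If $B$ is a base of the ordering cone $D$, then under compactness assumptions the choice $C=B+D$ recovers the efficient set as the error vanishes [11, Theorem 4.3(d)]. Suitable subsets of dilating cones $D_n$ recover the proper efficient set [11, Theorems 4.3(e) and 4.10(a)]. The choice $C=q+D$, with $q\in\operatorname{int}D$, can only be expected to give weak efficient solutions. In all these results the whole feasible set acts as the archive. Our purpose is to find out how far it can be reduced.

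For weak efficiency the answer is well understood. The grid argument of Papadimitriou and Yannakakis [16] gives archives of order $\varepsilon^{1-r}$ for $r$ objectives and error $\varepsilon$. Related bounds appear in [17] and, for cone $\varepsilon$-dominance, in [5]. Bazgan et al. [6] studied how many objectives can be kept exact. For convex problems, the results of Dudley [9] and Bronshtein and Ivanov [8] give the order $\varepsilon^{-(r-1)/2}$; see [1] for algorithms. Applied directly to our question, the uniform estimates require $\varepsilon$ of order $\delta/n$. They give $(n/\delta)^{r-1}$ points, and $(n/\delta)^{(r-1)/2}$ in the convex case.

We show that, for solid cones in dimension $r\ge3$, neither of these orders is ever optimal, and we obtain the optimal ones (Theorems 4.2 and 4.5). They are attained by the sets $B+D_n$ considered in [11], and no other subset of $D_n\setminus\{0\}$ improves them. Without convexity the order depends on the shape of $D$. Polyhedral cones, whose dilations are the simplest to describe, turn out to need the largest archives. With convexity the dependence on $D$ disappears, but a power of $n$ remains. All constants may depend on the cone and on the dimension.

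Several tools come from convex geometry. Order intervals play here the role of Macbeath regions, and both the use of maximal disjoint families and the comparison with caps are standard for those regions [2, 4]. For the Lorentz cone, Lemma 4.1 is closely related to the bounds on Euclidean nearest neighbour representatives in [3]. The reduction to small cells follows [16] and [6, Theorem 3.1]. In the convex case we combine the projection onto a sphere of [8, 9] with Minty's change of variables [15].

Section 2 introduces archives and the quantities to be estimated. Section 3 deals with volumes of order intervals. The two-sided bounds are proved in Section 4 and their consequences for convergence in Section 5. Section 6 contains the conclusions.

## 2. Preliminaries.

We work in the Euclidean space $\mathbb R^r$, $r\ge 3$, with closed unit ball $\mathcal B$, and we identify linear functionals with vectors. The convex hull is denoted by $\operatorname{co}$, and $K^+$ is the set of functionals that are nonnegative on $K$.

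Let $D$ be a solid, closed, pointed convex cone. Fix a unit functional $\xi$ that is positive on $D\setminus\{0\}$, and put
$$B:=\{d\in D:\xi(d)=1\},\qquad Z:=\ker\xi .$$
Fix also $q\in B\cap\operatorname{int}D$ and $0<\rho\le1\le R$ such that $q+\rho\mathcal B\subset D$ and $B\subset R\mathcal B$.

For $0<t\le1$ define
$$T_ty:=y+t\xi(y)q,\qquad K_t:=T_t^{-1}(D).$$
Then $\det T_t=1+t$, and $K_t$ is a closed pointed convex cone with $D\setminus\{0\}\subset\operatorname{int}K_t$. The functional $\xi$ is positive on $K_t\setminus\{0\}$, and
$$\{y\in K_t:\xi(y)=1\}=(1+t)B-tq\subset 3R\mathcal B. \tag{2.1}$$

Throughout, $\{D_n\}$ is a decreasing family of closed convex cones of *aperture $1/n$*. By this we mean that, for some $\alpha,\beta>0$ and all large $n$,
$$K_{\alpha/n}\subset D_n\subset K_{\beta/n}. \tag{2.2}$$
Only such $n$ are considered. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constants that depend only on the data fixed so far.

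*Remark 2.1.* The two explicit families used in [11] satisfy (2.2).

(a) For $D_n^B=\operatorname{cone}(B+(1/n)\mathcal B)$ (see [18]), formula (2.1) gives $\alpha=1/(2R)$. One can take $\beta=2/\rho$, since $\xi\ge1/2$ on $B+(1/n)\mathcal B$ for $n\ge2$.

(b) Let $D=\{y:\varphi_i(y)\ge0\ \forall i\}$ for finitely many nonzero functionals $\varphi_i$, and let $\varphi=\sum_i\varphi_i$ and $\xi=\varphi/\|\varphi\|$. Kaliszewski's cone $P_n$ [13] is defined by $\varphi_i+\varphi/n\ge0$ for all $i$, and $K_t$ by $\varphi_i+t\varphi_i(q)\xi\ge0$ for all $i$. As $\varphi_i(q)>0$ and $\xi\ge0$ on both cones, (2.2) follows.

The solution concepts for minimizing $f$ over $S$ depend only on the image $A=f(S)$, so we state everything for $A$. It is always assumed to be nonempty and compact, and the problem is called *convex* if $A+D$ is convex. We write
$$\mathrm E(A,D):=A\setminus(A+D\setminus\{0\}),\qquad \mathrm{WE}(A,K):=A\setminus(A+\operatorname{int}K).$$
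By compactness, $A\subset\mathrm E(A,D)+D$. The points of $\mathrm{WE}(A,D_n)$ are exact Henig proper efficient points.

For a nonempty set $C\subset\mathbb R^r\setminus\{0\}$, let $\mathcal G(C)$ be the family of convex cones $D'\ne\mathbb R^r$ such that $D\setminus\{0\}\subset\operatorname{int}D'$ and $C\cap(-\operatorname{int}D')=\emptyset$.

**Definition 2.2.** *For $\emptyset\ne F\subset A+D$ and $\varepsilon>0$, put*
$$\mathrm{He}_F(A,C,\varepsilon):=\{y\in A:\ y\notin F+\varepsilon C+\operatorname{int}D'\ \text{ for some }D'\in\mathcal G(C)\}.$$

For $F=A$ this is the set of Henig $(C,\varepsilon)$-proper efficient points of [10, 11], and we omit the subscript.

**Lemma 2.3.** *Let $\emptyset\ne F\subset A+D$ and $\varepsilon,\delta>0$.*

*(a) If $\emptyset\ne C\subset D_n\setminus\{0\}$, then $\mathrm{WE}(A,D_n)\subset A\setminus(F+\operatorname{int}D_n)\subset\mathrm{He}_F(A,C,\varepsilon)$.*

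*(b) $A\setminus(A+\delta B+D)\subset\mathrm{He}(A,B+D,\delta)\subset A\setminus(A+\delta B+D\setminus\{0\})$.*

*(c) If $A+(\delta/2)B\subset F+D_n$, then $\mathrm{He}_F(A,B+D_n,\delta/4)\subset\mathrm{He}(A,B+D,\delta)$.*

*(d) If $n_k\to\infty$, $\delta_k\to0$ and $\mathrm{WE}(A,D_{n_k})\subset X_k\subset\mathrm{He}(A,B+D,\delta_k)$, then $X_k\to\operatorname{cl}\mathrm E(A,D)$ in the Hausdorff distance.*

*Proof.* (a) We have $F+\operatorname{int}D_n\subset A+\operatorname{int}D_n$. Moreover, $D_n\in\mathcal G(C)$ and $\varepsilon C+\operatorname{int}D_n\subset\operatorname{int}D_n$.

(b) The first inclusion is [11, Theorem 4.3(c)] for a compact image in finite dimension. The second holds because $D\setminus\{0\}\subset\operatorname{int}D'$.

(c) If $y\in A\setminus\mathrm{He}(A,B+D,\delta)$, then by (b) we can write $y=a+\delta b+d$ with $a\in A$, $b\in B$, $d\in D$. Hence
$$y=(a+\tfrac\delta2b)+(\tfrac\delta4b+d)+\tfrac\delta4b\in F+\tfrac\delta4(B+D_n)+D\setminus\{0\},$$
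and so $y\notin\mathrm{He}_F(A,B+D_n,\delta/4)$.

(d) Given $y\in X_k$, take $e\in\mathrm E(A,D)$ with $y-e\in D$. By (b), $\xi(y-e)\le\delta_k$, so $\|y-e\|\le R\delta_k$.

Conversely, given $e\in\mathrm E(A,D)$, let $e_k$ minimize $\xi$ on $A\cap(e-D_{n_k})$. Then $e_k\in\mathrm{WE}(A,D_{n_k})$, and all cluster points of $(e_k)$ lie in $A\cap(e-D)=\{e\}$. Thus the 1-Lipschitz functions $\operatorname{dist}(\cdot,X_k)$ tend to zero pointwise, and hence uniformly, on the bounded set $\mathrm E(A,D)$. ∎

**Definition 2.4.** *A nonempty finite set $F\subset A$ is an $(n,\delta)$-archive for $A$ if there are $\emptyset\ne C\subset D_n\setminus\{0\}$ and $\varepsilon>0$ such that*
$$\mathrm{He}_F(A,C,\varepsilon)\subset\mathrm{He}(A,B+D,\delta).$$
*We denote by $N(n,\delta)$ the least $N$ such that every compact $A\subset\mathcal B$ has an $(n,\delta)$-archive with at most $N$ points. The number $N^{\rm co}(n,\delta)$ is defined in the same way for convex problems, with $\mathrm{He}_{\operatorname{co}F}$ in place of $\mathrm{He}_F$.*

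The condition $C\subset D_n\setminus\{0\}$ is taken from [11, Theorem 4.3(e)]. By Lemma 2.3(a), it ensures that no point of $\mathrm{WE}(A,D_n)$ is discarded. It is also necessary for this to hold in all problems. Indeed, if $c\in C\setminus D_n$ and $y=\varepsilon c+\eta q$ with small $\eta>0$, then $y\in\mathrm{WE}(\{0,y\},D_n)\setminus\mathrm{He}(\{0,y\},C,\varepsilon)$.

We also consider tests of an arbitrary form. Let $M(n,\delta)$ be the infimum of $\log_2|\mathcal T|$ over the finite families $\mathcal T$ of subsets of $\mathbb R^r$ such that each compact $A\subset\mathcal B$ admits $T\in\mathcal T$ with
$$\mathrm{WE}(A,D_n)\subset A\cap T\subset\mathrm{He}(A,B+D,\delta). \tag{2.3}$$
This is the number of bits about $A$ that must be stored in order to classify feasible candidates with these two guarantees. Restricting to convex problems defines $M^{\rm co}(n,\delta)$.

## 3. Properties of order intervals.

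Write $[x,y]_K:=(x+K)\cap(y-K)$. For $0<t\le1$ define
$$V(t):=\min_{b\in B}\operatorname{vol}[0,b+tq]_D,\qquad \kappa(t):=\frac{t}{V(t)}.$$
By the Brunn–Minkowski inequality, $y\mapsto(\operatorname{vol}[0,y]_D)^{1/r}$ is concave on $D$, hence continuous on $\operatorname{int}D$. So the minimum is attained at an extreme point of $B$.

For $1\le\gamma\le 1/t$ we have $V(t)\le V(\gamma t)\le\gamma^rV(t)$, because $\gamma(b+tq)-(b+\gamma tq)\in D$. Therefore
$$\kappa(\alpha/n)\asymp\kappa(1/n)\asymp\kappa(\beta/n).$$

The next lemma is the source of the lower bound for general problems.

**Lemma 3.1.** *Let $b\in B$, $0<t\le1$ and $L:=\{h\in Z:b+h\in K_t\}$. There is a subspace $H\subset Z$ of dimension $r-2$ such that*
$$t\operatorname{vol}_{r-2}(L\cap H)\lesssim\operatorname{vol}[0,b+tq]_D .$$

*Proof.* Put $y=b+tq$. The set $L=\{h\in Z:y+h\in D\}$ is a convex body in $Z$ that contains $Z\cap t\rho\mathcal B$. Let $g$ be the centroid of its polar $L^\circ\subset Z$, and let $H\subset Z$ be a subspace of dimension $r-2$ orthogonal to $g$. The classical centroid inequality [7] states that
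$$g-\frac{u-g}{r-1}\in L^\circ\qquad\forall u\in L^\circ .$$
Pairing with $h\in L\cap H$ gives $-\langle u,h\rangle/(r-1)\le1$ for all $u\in L^\circ$, that is, $-h/(r-1)\in L$.

Thus $W:=L\cap(-L)$ contains both $(L\cap H)/(r-1)$ and $Z\cap t\rho\mathcal B$. By convexity,
$$\operatorname{vol}_{r-1}W\gtrsim t\operatorname{vol}_{r-2}(L\cap H).$$
Finally, $\theta y+w/3\in[0,y]_D$ for all $\theta\in[1/3,2/3]$ and $w\in W$. These points fill a set of volume at least $3^{-r}\operatorname{vol}_{r-1}W$. ∎

If $\lambda\in D^+\setminus\{0\}$ vanishes at some $b\in B$, we define
$$\operatorname{cap}(\lambda,t):=\{y\in D:\xi(y)\le2,\ \lambda(y)\le t\lambda(q)\}.$$
This set contains $[0,b+tq]_D$, so its volume is at least $V(t)$. We say that $D$ satisfies the *cap condition* if, for one such $\lambda$, $\operatorname{vol}\operatorname{cap}(\lambda,t)\lesssim V(t)$ for all $t\in(0,1]$. This condition will be used only in Section 5.

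Other choices of $\xi$ and $q$ give intervals and caps that lie between fixed multiples of the original ones. Hence the order of $\kappa$ and the cap condition depend only on $D$.

**Proposition 3.2.** *We always have $t^{-(r-2)/2}\lesssim\kappa(t)\lesssim t^{-(r-2)}$. The following cones satisfy the cap condition, with the indicated order of $\kappa$.*

*(a) Polyhedral cones: $\kappa(t)\asymp t^{-(r-2)}$.*

*(b) The cones $\Lambda_p=\{(s,z)\in\mathbb R\times\mathbb R^{r-1}:\|z\|_p\le s\}$, $1<p<\infty$: $\kappa(t)\asymp t^{-(r-2)/\min\{p,2\}}$.*

*(c) The cone of positive semidefinite real symmetric matrices of order $m\ge2$: $\kappa(t)\asymp t^{-(m^2-3)/2}$.*

*Proof.* The interval $[0,b+tq]_D$ contains $[0,1]b+(t/2)(q+\rho\mathcal B)$. Hence $V(t)\gtrsim t^{r-1}$.

For $\Lambda_p$ take $\xi(s,z)=s$, $q=(1,0)$ and $\lambda(s,z)=s-z_1$. On $\operatorname{cap}(\lambda,t)$ we have $0\le s\le2$, $0\le s-z_1\le t$ and
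$$\sum_{i\ge2}|z_i|^p\le s^p-|z_1|^p\le p2^{p-1}t.$$
It follows that
$$\operatorname{vol}\operatorname{cap}(\lambda,t)\lesssim t^{1+(r-2)/p}. \tag{3.1}$$

For a general cone, let $b$ be a point of $B$ farthest from $q$. There is a linear isomorphism with first component $\xi$ that maps $D$ into $\Lambda_2$, $q$ to $(1,0)$ and $b$ to $(1,e_1)$. By (3.1), some $\lambda\in D^+\setminus\{0\}$ vanishing at $b$ satisfies
$$V(t)\le\operatorname{vol}\operatorname{cap}(\lambda,t)\lesssim t^{r/2}. \tag{3.2}$$
This proves the general bounds.

(a) Let $b$ be a vertex of $B$. There are $r-1$ linearly independent functionals in $D^+$ that vanish at $b$; let $\lambda$ be their sum. Together with $\xi$ they form a basis, and on $\operatorname{cap}(\lambda,t)$ each of them takes values in $[0,t\lambda(q)]$. So the cap has volume $\lesssim t^{r-1}$.

(b) Let $\bar p=\min\{p,2\}$. By (3.1) and (3.2) it suffices to prove $V(t)\gtrsim t^{1+(r-2)/\bar p}$. Let $b=(1,x)$ with $\|x\|_p=1$, and let $H_x$ be the kernel of the norming functional of $x$. The $\ell_p$ norm satisfies
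$$\|x+h\|_p+\|x-h\|_p\le2+c\|h\|_p^{\bar p}$$
with $c=c(p)$ [14, Section 1.e]. For $h\in H_x$ both terms on the left are at least $1$. Hence $\|\theta x\pm h\|_p\le\theta+3c\|h\|_p^{\bar p}$ for $\theta\in[1/3,2/3]$. Consequently $[0,b+tq]_D$ contains all the points
$$(\theta+\sigma,\theta x+h),\qquad \theta\in[\tfrac13,\tfrac23],\quad\sigma\in[\tfrac t3,\tfrac{2t}3],\quad h\in H_x,\quad 9c\|h\|_p^{\bar p}\le t.$$
The $\ell_p$ distance from $x$ to $H_x$ is $1$, so their volume is $\gtrsim t^{1+(r-2)/\bar p}$, uniformly in $x$.

(c) Take $\xi$ proportional to the trace and $q$ proportional to the identity $\mathrm{Id}$. For $y=b+tq$, the map $X\mapsto y^{1/2}Xy^{1/2}$ sends $[0,\mathrm{Id}]_D$ onto $[0,y]_D$ and has determinant $(\det y)^{(m+1)/2}$. Since $\det y\gtrsim t^{m-1}$, we get $V(t)\gtrsim t^{(m^2-1)/2}$.

Now let $\lambda(X)=\sum_{i\ge2}X_{ii}$. On the cap, $X_{11}\lesssim1$, $|X_{1j}|\lesssim\sqrt t$ and $|X_{ij}|\lesssim t$ for $i,j\ge2$. Its volume is therefore $\lesssim t^{(m-1)/2+m(m-1)/2}=t^{(m^2-1)/2}$. ∎

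## 4. Size of archives.

We first treat general problems, starting with a set of small diameter.

**Lemma 4.1.** *Let $A\subset(\rho/2)\mathcal B$ be compact and $0<t\le1$. There is $F\subset A$ such that $|F|\lesssim\kappa(t)$ and $A+2B\subset F+K_t$.*

*Proof.* Consider the compact set $\Omega:=\{y\in A+D:\xi(y)=1\}$, and let $\Gamma$ be its boundary in the hyperplane $\{\xi=1\}$. As $|\xi|\le1/2$ on $A$, we have $A+2B\subset\Omega+D$. So it suffices to obtain $\Omega\subset F+K_t$.

The function
$$\psi(z):=\max\{s\in\mathbb R:z-sq\in A+D\}$$
is finite, Lipschitz and nondecreasing with respect to $D$, and $\psi(z+sq)=\psi(z)+s$. It vanishes on $\Gamma$, since $\psi(y)>0$ implies $y\in A+\operatorname{int}D$.

For each $y\in\Gamma$ choose $a_y\in A$ with $y-a_y\in D$. Then $y-a_y=\mu b$ with $b\in B$ and $\mu\in[1/2,3/2]$. The interval
$$O_y:=[a_y,y]_{K_t}=a_y+\mu T_t^{-1}[0,b+tq]_D$$
has volume at least $2^{-r-1}V(t)$.

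If $z\in O_y$, then $z-a_y$ and $y-z$ belong to $K_t$ and their $\xi$-values lie in $[0,3/2]$. Hence $z-a_y+2tq\in D$ and $y-z+2tq\in D$. Together with (2.1), this shows that
$$O_y\subset\{z\in5R\mathcal B:|\psi(z)|\le2t\}.$$
The set on the right meets every line parallel to $q$ in length at most $4Rt$, so its volume is $\lesssim t$. Every pairwise disjoint family of intervals $O_y$ therefore has $\lesssim\kappa(t)$ members.

Choose a maximal such family $\{O_{y_i}\}$ and put $F:=\{a_{y_i}\}$. For each $y\in\Gamma$ there are an index $i$ and a point $z\in O_y\cap O_{y_i}$. Then
$$y-a_{y_i}=(y-z)+(z-a_{y_i})\in K_t.$$
Thus $\Gamma\subset F+K_t$.

Finally, $q\in a+D$ for every $a\in A$, and each point of $\Omega$ lies on a segment from $q$ to a point of $\Gamma$. As the sets $a+K_t$ are convex, $\Omega\subset F+K_t$. ∎

**Theorem 4.2.** *There are $n_0$ and $\delta_0>0$ such that, for $n\ge n_0$ and $0<\delta\le\delta_0$,*
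$$N(n,\delta)\asymp\delta^{1-r}\kappa(1/n),\qquad M(n,\delta)\gtrsim\delta^{1-r}\kappa(1/n).$$
*The upper bound is attained with $C=B+D_n$ and $\varepsilon=\delta/4$.*

*Proof. Upper bound.* Let $A\subset\mathcal B$ be compact and define $\pi(y):=y-\xi(y)q\in Z$. Distinct points $e,e'\in\mathrm E(A,D)$ satisfy $\rho|\xi(e-e')|\le\|\pi(e-e')\|$, since otherwise one would dominate the other. Hence
$$\|e-e'\|\le(1+R/\rho)\|\pi(e-e')\|.$$
As $\dim Z=r-1$, the set $\mathrm E(A,D)$ can be covered by $\lesssim\delta^{1-r}$ closed balls of radius $\rho\delta/8$ with centres $c_i\in A$.

Let $A_i$ be the part of $A$ in the $i$-th ball. Apply Lemma 4.1 to $(4/\delta)(A_i-c_i)$ with $t=\alpha/n$. We obtain $F_i\subset A_i$ with $|F_i|\lesssim\kappa(1/n)$ and $A_i+(\delta/2)B\subset F_i+D_n$. Since $A\subset\bigcup_iA_i+D$, the set $F=\bigcup_iF_i$ satisfies the hypothesis of Lemma 2.3(c).

*Lower bounds.* Let $t=\beta/n$ and $\delta\le1/(4R)$. Let $b$ attain the minimum $V(t)$, take $L$ and $H$ from Lemma 3.1, and put $\Sigma=L\cap H$. Then
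$$\operatorname{vol}_{r-2}\Sigma\lesssim1/\kappa(t),\qquad L\subset4R\mathcal B.$$

Choose a maximal set $X\subset H\cap\frac14\mathcal B$ such that no difference of two distinct points of $X$ lies in $2\delta\Sigma$. It is finite, because $\Sigma$ is a neighbourhood of $0$ in $H$. By maximality, $X+2\delta(\Sigma\cup(-\Sigma))$ covers $H\cap\frac14\mathcal B$. Hence $|X|\gtrsim\delta^{2-r}\kappa(t)$.

Let $w\in Z$ be a unit vector orthogonal to $H$. Enumerate as $\{a_j:j\in\mathcal I\}$ the union of the sets $X+9R\delta kw$, over the integers $0\le k\le1/(36R\delta)$. Then
$$|\mathcal I|\gtrsim\delta^{1-r}\kappa(t),\qquad a_j\in Z\cap\tfrac12\mathcal B,\qquad a_j-a_i\notin2\delta L\quad(i\ne j).$$
Put $y_j:=a_j+2\delta b\in\mathcal B$. For $i\ne j$, the last relation says that $y_j-a_i\notin K_t$. Also $y_j-y_i\notin K_t$, since this vector lies in $Z\setminus\{0\}$.

For $J\subset\mathcal I$ define
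$$A_J:=\{y_j:j\in\mathcal I\}\cup\{a_j:j\in J\}.$$
By the preceding observations and Lemma 2.3(b),
$$j\notin J\ \Longrightarrow\ y_j\in\mathrm{WE}(A_J,D_n),\qquad j\in J\ \Longrightarrow\ y_j\notin\mathrm{He}(A_J,B+D,\delta). \tag{4.1}$$
If $T$ satisfies (2.3) for $A_J$, then $J=\{j:y_j\notin T\}$. Different sets $J$ thus need different sets $T$, and $M(n,\delta)\ge|\mathcal I|$.

If $F$ is an $(n,\delta)$-archive for $A_{\mathcal I}$, then (4.1) and Lemma 2.3(a) give $y_j\in F+\operatorname{int}D_n$ for all $j$. This forces $a_j\in F$, so $N(n,\delta)\ge|\mathcal I|$. ∎

Combining the theorem with Proposition 3.2 gives explicit orders.

**Corollary 4.3.** *For large $n$ and small $\delta$, $N(n,\delta)\asymp\delta^{1-r}n^{\omega}$, where*

*(a) $\omega=r-2$ for polyhedral cones;*

*(b) $\omega=(r-2)/\min\{p,2\}$ for $\Lambda_p$, $1<p<\infty$;*

*(c) $\omega=(m^2-3)/2$ for the semidefinite cone of order $m\ge2$, with $r=m(m+1)/2$.*

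We turn to convex problems. For each unit vector $u\in Z$ choose a minimizer $b_u$ of $\langle u,\cdot\rangle$ on $B$, and define
$$\lambda_{u,\tau}:=u+(\tau-\langle u,b_u\rangle)\xi,\qquad\tau\in\mathbb R.$$
This functional agrees with $\langle u,\cdot\rangle$ on $Z$, and $\min_B\lambda_{u,\tau}=\lambda_{u,\tau}(b_u)=\tau$. Every functional outside $\mathbb R\xi$ is a positive multiple of some $\lambda_{u,\tau}$.

The minimum of $\lambda_{u,\tau}$ on the base (2.1) is $\tau-t\langle u,q-b_u\rangle$, and $\rho\le\langle u,q-b_u\rangle\le2R$. Therefore
$$\tau\ge2Rt\ \Longrightarrow\ \lambda_{u,\tau}\in K_t^+\ \Longrightarrow\ \tau\ge\rho t. \tag{4.2}$$

**Lemma 4.4.** *Let $A\subset\mathcal B$ be compact and $t,\delta\in(0,1]$. There is $F\subset A$ such that*
$$|F|\lesssim\delta^{-(r-1)/2}t^{-(r-2)/2}\qquad\text{and}\qquad A+\delta B\subset\operatorname{co}F+K_t.$$

*Proof.* By the separation theorem it suffices to obtain
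$$\min_F\lambda\le\min_A\lambda+\delta\min_B\lambda\qquad\forall\lambda\in K_t^+\setminus\{0\}. \tag{4.3}$$
Fix a minimizer on $A$ of each functional. If $a$ and $a'$ correspond to $\lambda$ and $\lambda'$, then
$$\lambda(a')-\min_A\lambda\le\Delta:=(\lambda-\lambda')(a'-a). \tag{4.4}$$

*Step 1.* Fix $s\in(0,1/2]$ and consider the functionals $\lambda=\lambda_{u,\tau}$ with $\tau\in[s,2s]$. Let $a$ be the minimizer of $\lambda$, and put $\mu:=1-\xi(a)\in[0,2]$. The vector $z:=a+\mu b_u-q$ lies in $Z\cap4R\mathcal B$. So there is $\nu\ge1$ such that $w:=z-\nu u$ has norm $5R$. Thus
$$a=q+w+\nu u-\mu b_u .$$
Use primes for a second functional of the same kind. Since $\lambda'(b_u)\ge\tau'$ and $\lambda(b_{u'})\ge\tau$,
$$\begin{aligned}
\Delta&=\langle u-u',w'-w\rangle-\tfrac{\nu+\nu'}2\|u-u'\|^2+\mu(\lambda-\lambda')(b_u)+\mu'(\lambda'-\lambda)(b_{u'})\\
&\le\tfrac14\|w-w'\|^2+(\mu-\mu')(\tau-\tau')\\
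&\le\tfrac14\big(\|w-w'\|^2+(\eta-\eta')^2\big),
\end{aligned}$$
where $\eta:=\sqrt s\,\mu+\tau/\sqrt s\in[0,4\sqrt s]$.

The pairs $(w,\eta)$ lie in the product of a fixed sphere of dimension $r-2$ and an interval of length $4\sqrt s$. Partition this product into $\lesssim(\delta s)^{-(r-2)/2}\delta^{-1/2}$ cells of diameter at most $2\sqrt{\delta s}$. For each occupied cell select one functional whose pair lies in it, and put its minimizer into $F$. Within a cell, $\Delta\le\delta s\le\delta\tau$. By (4.4), the inequality in (4.3) holds whenever $\tau\in[s,2s]$.

Do this for all $s=2^{-k}\ge\rho t/2$, $k\ge1$. This covers $\tau\in[\rho t,1]$. As $r\ge3$, the bounds on the numbers of cells form a geometric progression, whose sum is $\lesssim\delta^{-(r-1)/2}t^{-(r-2)/2}$.

*Step 2.* By (4.2), it remains to treat the positive multiples of $\xi$ and of $\lambda_{u,\tau}$ with $\tau\ge1$. They satisfy $\min_B\lambda\ge\|\lambda\|/(3R)$. Normalize them by $\|\lambda\|=1$, and choose $\nu\ge1$ such that $w:=a-\nu\lambda$ has norm $2$. Then
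$$\Delta=\langle\lambda-\lambda',w'-w\rangle-\tfrac{\nu+\nu'}2\|\lambda-\lambda'\|^2\le\tfrac14\|w-w'\|^2 .$$
Partition the sphere of radius $2$ into $\lesssim\delta^{-(r-1)/2}$ cells of diameter at most $2\sqrt{\delta/(3R)}$. Selecting minimizers as before completes the proof of (4.3). ∎

**Theorem 4.5.** *There are $n_0$ and $\delta_0>0$ such that, for $n\ge n_0$ and $0<\delta\le\delta_0$,*
$$N^{\rm co}(n,\delta)\asymp\delta^{-(r-1)/2}n^{(r-2)/2},\qquad M^{\rm co}(n,\delta)\gtrsim\delta^{-(r-1)/2}n^{(r-2)/2}.$$
*The upper bound is attained with $C=B+D_n$ and $\varepsilon=\delta/4$.*

*Proof.* For the upper bound, apply Lemma 4.4 with $t=\alpha/n$ and precision $\delta/2$, and then Lemma 2.3(c) to $\operatorname{co}F\subset A+D$.

For the lower bounds, suppose that $s:=2R\beta/n\le1/4$ and $\delta\le1/(4R)$. For unit $u\in Z$ and $\sigma\in[1,2]$, (4.2) gives $\lambda_{u,\sigma s}\in D_n^+$. Define
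$$a(u,\sigma):=-(1-s\sigma^2/2)u+(2-\sigma)b_u\in2R\mathcal B.$$
Using $\lambda_{u,\sigma s}(b_{u'})\ge\sigma s$ and $1-s\sigma'^2/2\ge1/2$, we find
$$\lambda_{u,\sigma s}\big(a(u',\sigma')-a(u,\sigma)\big)\ge\tfrac14\|u-u'\|^2+\tfrac s2(\sigma-\sigma')^2. \tag{4.5}$$

Let $\{(u_j,\sigma_j):j\in\mathcal I\}$ be the product of a maximal $12\sqrt{R\delta s}$-separated subset of the unit sphere of $Z$ and a maximal $8\sqrt{R\delta}$-separated subset of $[1,2]$. Then
$$|\mathcal I|\gtrsim(\delta s)^{-(r-2)/2}\delta^{-1/2}\asymp\delta^{-(r-1)/2}n^{(r-2)/2}.$$
Put $\lambda_j:=\lambda_{u_j,\sigma_js}$, $a_j:=a(u_j,\sigma_j)/(4R)$ and $y_j:=a_j+2\delta b_{u_j}$. All these points lie in $\mathcal B$. By (4.5), for $i\ne j$,
$$0<\lambda_j(y_j-a_j)\le4\delta s,\qquad\lambda_j(y_i-a_j)\ge\lambda_j(a_i-a_j)\ge8\delta s. \tag{4.6}$$

For $J\subset\mathcal I$ let
$$A_J:=\operatorname{co}\big(\{y_j:j\in\mathcal I\}\cup\{a_j:j\in J\}\big).$$
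If $j\notin J$, then $y_j$ minimizes $\lambda_j$ on $A_J$. So (4.1) holds again, and $M^{\rm co}(n,\delta)\ge|\mathcal I|$.

Now let $F\subset A_{\mathcal I}$ be an archive as in the definition of $N^{\rm co}(n,\delta)$. Fix a representation of each point of $F$ as a convex combination of the points $a_i,y_i$. For each $j$, (4.1) and Lemma 2.3(a) give $y_j\in\operatorname{co}F+\operatorname{int}D_n$. Hence some $a\in F$ satisfies $\lambda_j(a)<\lambda_j(y_j)$. By (4.6), the representation of $a$ gives total weight greater than $1/2$ to $\{a_j,y_j\}$. A given point $a$ can do this for only one index $j$, so $|F|\ge|\mathcal I|$. ∎

## 5. Limit behaviour.

The problems used for the lower bounds above change with $n$ and $\delta$. We now keep the problem fixed and ask how fast the archive has to grow.

Let $n_k\to\infty$. A sequence $(N_k)$ of positive integers is called *sufficient* if every compact $A$ admits nonempty sets $F_k\subset A$ with $|F_k|\le N_k$, nonempty sets $C_k\subset D_{n_k}\setminus\{0\}$ and errors $\varepsilon_k>0$ such that
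$$\mathrm{He}_{F_k}(A,C_k,\varepsilon_k)\to\operatorname{cl}\mathrm E(A,D)\quad\text{in the Hausdorff distance}. \tag{5.1}$$
It is *sufficient for convex problems* if the same holds for every convex problem, with $\operatorname{co}F_k$ in place of $F_k$ in (5.1).

**Theorem 5.1.** *(a) If $N_k/\kappa(1/n_k)\to\infty$, then $(N_k)$ is sufficient.*

*(b) Suppose that $D$ satisfies the cap condition. Then there is a polytope $A$, independent of the sequences, for which (5.1) implies $|F_k|/\kappa(1/n_k)\to\infty$. In particular, the converse of (a) holds. If $|F_k|/\kappa(1/n_k)\to0$, then for this polytope and every choice of $C_k\subset D_{n_k}\setminus\{0\}$ and $\varepsilon_k>0$,*
$$\mathrm{He}_{F_k}(A,C_k,\varepsilon_k)\to\mathrm{WE}(A,D)=A\ne\operatorname{cl}\mathrm E(A,D).$$

*(c) With or without the cap condition, $(N_k)$ is sufficient for convex problems if and only if $N_k/n_k^{(r-2)/2}\to\infty$.*

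*Proof.* (a) After rescaling we may assume $A\subset\mathcal B$. By Theorem 4.2 there are $\delta_k\to0$ with $N(n_k,\delta_k)\le N_k$ for large $k$. The corresponding archives satisfy (5.1) by parts (a) and (d) of Lemma 2.3.

(b) Let $\lambda$ be given by the cap condition, with $\lambda(b)=0$ and $b\in B$. Put
$$H:=Z\cap\ker\lambda,\qquad\Sigma_t:=\{h\in H:b+h\in K_t\}.$$
Then $\dim H=r-2$, and $b,q$ are linearly independent modulo $H$. The set $\operatorname{cap}(\lambda,t)$ contains the convex hull of $0$, $b$ and $b+tq+\Sigma_t$. The volume of this hull is a fixed positive multiple of $t\operatorname{vol}_{r-2}\Sigma_t$. Hence $\operatorname{vol}_{r-2}\Sigma_t\lesssim1/\kappa(t)$.

Let $Q$ be a unit cube in $H$ and $A:=Q+[0,1]b$. Then $\mathrm E(A,D)=Q$. Also $\mathrm{WE}(A,D)=A$, because $\lambda$ vanishes on $A$.

If two points of $A$ satisfy $(x+\theta b)-(x'+\theta'b)\in K_t$, then $\theta'\le\theta$ and $x-x'\in(\theta-\theta')\Sigma_t\subset\theta\Sigma_t$. Taking $t=\beta/n_k$ and using Lemma 2.3(a), we obtain, for all $\theta\in[0,1]$,
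$$\operatorname{vol}_{r-2}\{x\in Q:x+\theta b\notin\mathrm{He}_{F_k}(A,C_k,\varepsilon_k)\}\lesssim\theta^{r-2}\frac{|F_k|}{\kappa(1/n_k)}, \tag{5.2}$$
where the volume is understood as outer measure.

Suppose that the last quotient is bounded along a subsequence. For a small fixed $\theta>0$, the sets $\mathrm{He}_{F_k}(A,C_k,\varepsilon_k)$ then meet $Q+\theta b$ along that subsequence. Such points are at distance at least $\theta$ from $Q$, so (5.1) fails.

If the quotient tends to zero, then the left side of (5.2) tends to zero uniformly in $\theta$. The sets $\mathrm{He}_{F_k}(A,C_k,\varepsilon_k)$ therefore converge to $A$.

(c) Sufficiency follows as in (a), by Theorem 4.5. For necessity consider the compact convex set
$$A:=(Z\cap\mathcal B)+\operatorname{co}(B\cup\{0\}),$$
whose efficient set is $Z\cap\mathcal B$. Write each $a\in F_k$ as $z_a+d_a$ with $z_a\in Z\cap\mathcal B$ and $d_a\in D$.

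Let $t=\beta/n_k$ and $\theta\in(0,1]$, and let $u\in Z$ be a unit vector. Suppose that the point $y=-u+\theta b_u\in A$ is not in $\mathrm{He}_{\operatorname{co}F_k}(A,C_k,\varepsilon_k)$. Then $y\in\operatorname{co}F_k+K_t$. By (4.2), $\lambda:=\lambda_{u,2Rt}$ belongs to $K_t^+$, so some $a\in F_k$ satisfies
$$\langle u,z_a\rangle\le\lambda(a)\le\lambda(y)=-1+2Rt\theta .$$
It follows that $\|u+z_a\|^2\le4Rt\theta$. All such vectors $u$ therefore lie in a part of the unit sphere of $Z$ of measure $\lesssim|F_k|(\theta/n_k)^{(r-2)/2}$.

If $|F_k|/n_k^{(r-2)/2}$ is bounded along a subsequence, then for a small fixed $\theta$ this part is not the whole sphere. A point at distance at least $\theta$ from the efficient set is then retained along that subsequence, and convergence fails. ∎

*Remark 5.2.* A set $C\subset D\setminus\{0\}$ is contained in every $D_n$. Apply the last argument with a fixed finite $F$, $\theta=1$ and $n$ large. It shows that $\mathrm{He}_{\operatorname{co}F}(A,C,\varepsilon)$ always contains a point at distance at least $1$ from the efficient set of that problem. So the set $B+D$ of [11, Theorem 4.3(d)] cannot be used with finite archives of any size, even for convex problems. The cone has to be dilated.

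The next example shows the threshold in the simplest case.

*Example 5.3.* Let $D=\mathbb R^3_+$, so that
$$P_n=\{y:y_i+(y_1+y_2+y_3)/n\ge0,\ i=1,2,3\}.$$
Consider the linear problem with $f(x,\theta)=(x,-x,\theta)$ and $S=[0,1]^2$. All feasible points are weak efficient, and the efficient ones are those with $\theta=0$. We have
$$f(x,\theta)-f(x',\theta')\in P_n\iff|x-x'|\le(\theta-\theta')/n .$$
At height $\theta$, an archive with $N$ points can only discard values of $x$ in $N$ intervals of length at most $2\theta/n$. For every $C\subset P_n\setminus\{0\}$ and every error, the Hausdorff distance from the retained set to the efficient set is therefore at least $\min\{1,n/(2N)\}$. Once $n>2N$, the retained set contains points as far from the efficient set as any feasible point can be.

## 6. Conclusions.

For solid ordering cones in $\mathbb R^r$, $r\ge3$, and dilations of aperture $1/n$, we have found the exact worst-case order of the number of feasible points needed to discard all points that are not Henig $(B+D,\delta)$-proper efficient, while keeping those that are weak efficient for $D_n$. It is $\delta^{1-r}\kappa(1/n)$ in general, and $\delta^{-(r-1)/2}n^{(r-2)/2}$ for convex problems when convex combinations are allowed. The approximation sets of [11] attain these orders, and any other test with the same guarantees must store at least a proportional number of bits.

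The results concern the size of an archive, not the time needed to find it. We do not know whether the growth condition in Theorem 5.1(a) is necessary without the cap condition.
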